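# How much replay does drifting least squares need? A tight memory–replay trade-off, with application to bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares keeps a $d\times d$ matrix. A cheaper approach keeps a few vectors and takes gradient steps on samples replayed at random from the past. We determine how much replay the second approach needs in order to predict as well as the first, with no eigenvalue or distributional assumption. Let the learner have $S$ bits of working memory, between roughly $d$ and $d^2$, and let it compete with parameters of norm $B\le\sqrt d$. Up to logarithmic factors, $dB^2/S$ replays per round are necessary and sufficient for regret $O(d\log T)$. The upper bound is attained by stochastic gradient descent (SGD) with a small random ensemble. The lower bound holds for every algorithm, even one that replays from sliding windows of its choice. On the unit ball, $O(\log T)$ vectors and an average of one replay per round give regret $O(d\log T)$. The same resources give regret $O(\sqrt{KdT}\log T)$ in linear bandits with $K$ adaptively chosen arms per round.

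## 1 Introduction

In round $n=1,\dots,T$ a learner sees $x_n\in\mathbb R^d$, predicts $\hat y_n$, and then sees $y_n$. Its regret against a parameter $\theta$ is
$$\mathcal R_T(\theta)=\sum_{n=1}^T(\hat y_n-y_n)^2-\sum_{n=1}^T(x_n^\top\theta-y_n)^2 .$$
For a penalty $\lambda\ge1$ and features in the unit ball, let
$$A_n=\lambda I+\sum_{i\le n}x_ix_i^\top,\qquad \Gamma_T=\log\det(A_T/\lambda)\le d\log(1+T).$$
Online ridge regression has regret $\lambda\|\theta\|^2+O(\Gamma_T)$ for bounded labels (Vovk, 2001; Azoury and Warmuth, 2001). With $\lambda=d/B^2$ this is $O(d\log T)$ on the ball of radius $B$, which is optimal up to the logarithm once $T\ge d^2/B^2$ (Shamir, 2015). The price is $d^2$ memory and $d^2$ time per round.

Korda, Prashanth and Munos (2013) proposed to follow the drifting ridge solution by SGD on replayed samples. Their iteration fRLS-GD has the form
$$v_j=v_{j-1}-\gamma\,(\hat A_jv_{j-1}-b_j),\qquad \hat A_j=\lambda I+n\,x_{i_j}x_{i_j}^\top, \tag{1}$$
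where $i_j$ is uniform on $\{1,\dots,n\}$ and $b_j=n\,y_{i_j}x_{i_j}$. A step costs $O(d)$, and they take one step per round. They proved tracking bounds when the empirical covariance has eigenvalues bounded away from zero. Without this assumption they could not control the drift. They left that case open, along with the performance of the bandit algorithm built on it.

The underlying question is whether replay can stand in for the matrix $A_n$. We study it in the following model. The learner carries $S$ bits from one round to the next. The clock, a random string, and computation within a round are free. At any moment the learner may request a *replay*, which returns $(i,x_i,y_i)$ for $i$ uniform among the rounds whose labels have been revealed. The learner has *replay ratio* $\rho$ if, on every sequence, it makes at most $\rho T$ requests in expectation.

Our main result (Corollary 3) is that the least replay ratio that gives regret $O(d\log T)$ satisfies
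$$\rho\cdot S=\tilde\Theta(dB^2)=\tilde\Theta(d^2/\lambda). \tag{2}$$
So memory and replay can be exchanged one for one. With $\tilde O(d)$ memory, the answer depends on the penalty. At $\lambda\approx d$, the right choice for the unit ball, one replay per round suffices on average. At $\lambda\approx1$, about $d$ replays per round are needed, and gradient steps of cost $O(d)$ save nothing over the Sherman–Morrison update.

The timing of replays matters too. A learner that takes one uniform replay in *every* round, as fRLS-GD does, can be forced to have polynomially larger regret even on the unit ball. Our algorithm replays in bursts.

**Related work.** Online gradient descent needs no replay but guarantees only $\sqrt T$ regret (Cesa-Bianchi et al., 1996). Sketched second-order methods (Luo et al., 2016; Kuzborskij et al., 2019) need the design to be nearly of low rank. The SGD bandit algorithm of Ding et al. (2021) needs diverse stochastic contexts. Online row sampling (Jiang et al., 2023; Goranci et al., 2026) handles arbitrary rows, but keeps a summary of size at least $d^2$. Bresler et al. (2020) analyse replay for Markovian data. Mavrothalassitis et al. (2024) count the gradients needed to track strongly convex finite sums.

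Memory lower bounds are known for streaming regression (Sharan et al., 2019), continual learning (Chen et al., 2022) and prediction with experts (Peng and Rubinstein, 2023). Huang et al. (2026) trade memory against batches in multi-armed bandits. We know of no earlier result that gives either direction of (2).

Several of our ingredients are standard. Epochs defined by a determinant come from Abbasi-Yadkori et al. (2011). Ensembles represent uncertainty in Evensen (1994) and Lu and Van Roy (2017). Gaussian sampling by perturbed optimisation or averaged SGD appears in Papandreou and Yuille (2010) and Mandt et al. (2017). Our refit is a stochastic Newton step (Agarwal et al., 2017) with a control variate (Johnson and Zhang, 2013). The lower bound builds on the index argument from one-way communication (Kremer et al., 1999).

Throughout, $C$ and $c$ denote positive absolute constants, $T\ge4$, and $\|v\|_M^2=v^\top Mv$.

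## 2 Gradient Descent for Online Regularised Least Squares

The algorithm, eRLS-GD, runs in epochs. During an epoch it holds fixed an *anchor* $w\in\mathbb R^d$ and an *ensemble* $Z\in\mathbb R^{d\times k}$, and performs ridge regression over the models $w+Z\alpha$. Between epochs it renews $w$ and $Z$ using (1). Whenever (1) is run on a history of length $n$, we use
$$\gamma=\frac1{16(n+\lambda)},\qquad m=\Big\lceil\frac{10\log T}{\gamma\lambda}\Big\rceil. \tag{3}$$
For $n=0$ we put $\hat A_j=\lambda I$. For an epoch that starts after round $n$, and for $t\ge n$, define
$$H_t=\sum_{s=n+1}^tx_sx_s^\top,\qquad g_t=\sum_{s=n+1}^t(y_s-x_s^\top w)x_s,$$
$$\hat\alpha_t=(I+Z^\top H_tZ)^{-1}Z^\top g_t,\qquad \tilde D_t=\log\det(I+Z^\top H_tZ).$$
The algorithm maintains $g_t$, $H_tZ$, the $k\times k$ inverse and $\tilde D_t$. It never forms $H_t$. The absolute constant $c_0$ below is fixed in Appendix A.

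> **Algorithm 1 (eRLS-GD).** Set $n=0$ and $w=0$. Repeat while $n<T$:
>
> *Draw the ensemble.* Run $k$ copies of (1) in parallel for $m$ steps. The copies share the replayed samples but have independent Gaussian inputs $v_0\sim N(0,I/\lambda)$ and $b_j\sim N(0,m\hat A_j)$. Each copy gives one column $\sqrt{200/k}\;m^{-1}\sum_{j=1}^mv_{j-1}$ of $Z$.
>
> *Predict.* For $t=n+1,n+2,\dots$, predict $x_t^\top(w+Z\hat\alpha_{t-1})$, clipped to $[-1,1]$. Stop after the first round $\tau$ with $\tilde D_\tau\ge c_0k$ or $\tau=T$. Put $\bar\delta=Z\hat\alpha_\tau$.
>
> *Move the anchor.* Run (1) on the history of length $\tau$ for $2m$ steps, from $v_0=0$, with
> $$b_j=g_\tau-H_\tau\bar\delta+\tau\,\mathbf 1\{i_j>n\}\,x_{i_j}x_{i_j}^\top\bar\delta .$$
> Add $\bar v=m^{-1}\sum_{j=m+1}^{2m}v_{j-1}$ to $w$, and set $n=\tau$.

For $k\le d$, the algorithm stores $O(kd)$ numbers and spends $O(kd)$ operations on each round and each step of (1).

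**Results.** We use two assumptions.

**(A1)** $\|x_n\|\le1$ and $|y_n|\le1$ for all $n$.

**(A2)** The sequence $(x_n,y_n)$ is arbitrary but fixed in advance.

Section 4 replaces (A2) by an assumption that allows adaptively chosen data.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds under (A1) and (A2). Let $1\le\lambda\le T$ and $C_0\log T\le k\le d$. For every $\theta$, eRLS-GD satisfies*
$$\mathbb E\,\mathcal R_T(\theta)\le2\lambda\|\theta\|^2+C\,\Gamma_T+1 .$$
*Its expected number of replays is at most*
$$C\Big(1+\frac{\Gamma_T}{k}\Big)\frac{T\log T}{\lambda}.$$

**Proof Sketch.** The ensemble imitates $k$ draws from $N(0,A_n^{-1})$. A Gauss–Markov argument shows that it is very unlikely to be too narrow in any given direction. A second-moment calculation shows that it is not too wide on average. Consequently an epoch typically adds $\Omega(k)$ to $\log\det A_n$, and there are $O(1+\Gamma_T/k)$ epochs in expectation.

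Let $\delta$ be the exact ridge update for an epoch. The span of $Z$ is usually far from $\delta$, but it can reproduce the predictions of $\delta$ on that epoch's features. Because the ensemble is inflated by a constant factor, it does so at a smaller penalty than ridge regression pays. This leaves a *surplus* of order $\|\delta\|_{A_n}^2$ in the regret bound.

The SGD estimate $\bar v$ of $\delta$ is essentially unbiased, and the control variate keeps its variance below the surplus. A large drift therefore pays for the error made in following it, and no bound on the drift is needed. Appendix A gives the proof.

**Rates.** Since $\Gamma_T\le d\log(1+T)$, the replay ratio is $O(d\log^2T/(k\lambda))$. Take $k=\lceil C_0\log T\rceil$ and $\lambda=Cd\log T$. Then $\rho\le1$, the regret on the unit ball is $O(d\log T)$, and both the memory and the average time per round are $O(d\log T)$.

**Dependence on $d$.** Both bounds in Theorem 1 involve the dimension only through $\Gamma_T$. They improve automatically on data of small effective dimension.

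## 3 Limits of Replay with Bounded Memory

For the lower bound we strengthen the learner. With each request it may name a length $W$ and receive a uniform sample from the last $W$ labelled rounds. This covers uniform replay, first-in-first-out buffers, and every sampling distribution that does not increase with age.

**Theorem 2.** *There is an absolute $c>0$ such that the following holds. Let $S\ge d$ and $0<B^2\le d$, and consider any learner with $S$ bits and replay ratio $\rho$. Suppose that*
$$R:=c\,\min\Big\{B\sqrt T,\ \ B\sqrt{\frac{d^3}{S\rho}},\ \ \frac{d^3}{S}\Big\}\ \ge\ d .$$
*Then there are $\theta^*$ with $\|\theta^*\|\le B$, fixed features $x_n$, and independent labels with $\mathbb Ey_n=x_n^\top\theta^*$, satisfying (A1), for which*
$$\mathbb E\,\mathcal R_T(\theta^*)\ge R/8000 .$$
*If the learner uses only uniform replay and makes at most $\rho$ requests in expectation in each round, the middle term may be replaced by $B\,(d^3T/(S\rho))^{1/4}$.*

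**Proof Sketch.** There are $\Theta(d)$ items, arranged in groups. An item's feature vector consists of its identifier and a list of random signs. In each phase a random group is shown with one block of $q\approx S/d$ signs erased, and the labels depend weakly on one secret sign from that block. A single linear function explains all phases, since the weight on an identifier can hold the sum of all that item's secret signs.

To predict well, the learner must recall erased signs. Its memory holds too few of them, because it knows neither the next group nor the next secret position. Replay recovers them only after $\Omega(d)$ informative requests, and this cost recurs in each of the $\Theta(d^2/S)$ phases. Appendix B gives the proof.

**Corollary 3.** *There are absolute constants $C_*$ and $C$ such that the following holds. Let*
$$0<B^2\le d,\qquad T\ge \frac{Cd^2\log^2T}{B^2},\qquad Cd\log^2T\le S\le \frac{d^2}{C\log T}.$$
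*Let $\rho^*$ be the infimum of the replay ratios of $S$-bit learners that, under (A1) and (A2), guarantee $\mathbb E\mathcal R_T(\theta)\le C_*d\log T$ for all $\|\theta\|\le B$. Then*
$$\frac{dB^2}{CS\log^2T}\ \le\ \rho^*\ \le\ \frac{C\,dB^2\log^3T}{S}.$$

*Proof.* The last part of Appendix A shows that eRLS-GD can be run with $O(kd\log T)$ bits. Apply Theorem 1 with $\lambda=d/B^2$ and $k=\Theta(S/(d\log T))$. This fixes $C_*$ and proves the upper bound. If $\rho$ is below the claimed lower bound, all three terms in Theorem 2 are at least $\sqrt C\,d\log T$. For large $C$ the regret then exceeds $C_*d\log T$ on some sequence. ∎

**Discussion.** Take $B=1$, $S=\tilde O(d)$ and one uniform replay in each round. These are the resources of fRLS-GD. The last part of Theorem 2 gives regret
$$\tilde\Omega\big(\min\{\sqrt T,\ \sqrt d\,T^{1/4},\ d^2\}\big),$$
whatever the step sizes and penalties. At $T=d^4$ this is $\tilde\Omega(d^{3/2})$, while the same total budget spent in bursts gives $O(d\log d)$.

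## 4 Linear Bandits with Online GD

**Background for SquareCB.** In each round an adversary, who knows all past actions and rewards, offers $K$ arms in the unit ball. Arm $x$ gives a reward in $[-1,1]$ with mean $x^\top\theta^*$. Regret is measured against the best offered arm in each round.

SquareCB (Foster and Rakhlin, 2020, after Abe and Long, 1999) turns predictions $\hat f_a$ into actions. It fixes one greedy arm, gives each other arm probability $p_a=1/(K+\eta(\max_b\hat f_b-\hat f_a))$, and gives the remaining probability to the greedy arm. Their per-round inequality, rescaled to $f,\hat f\in[-1,1]^K$, is
$$\sum_ap_a\big(\max_bf_b-f_a\big)\le\frac{2K}\eta+\frac\eta4\sum_ap_a(\hat f_a-f_a)^2. \tag{4}$$

The features now depend on earlier predictions, so we keep the ensemble out of the predictions. The *anchor-only* version of Algorithm 1 takes $k=\lceil C_0\log T\rceil$, predicts with $w$, sets $\bar\delta=0$, and ends an epoch once $\operatorname{tr}(Z^\top H_tZ)\ge1$.

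**Results.** We replace (A2) by the following.

**(A2′)** The pair $(x_n,y_n)$ may depend on earlier data and on all anchors so far, but not otherwise on the ensembles or replays. Given the past and $x_n$, the label has mean $x_n^\top\theta^*$.

**Theorem 4.** *Assume (A1) and (A2′), and let $8\le\lambda\le T$. The anchor-only algorithm has replay ratio at most $Cd\log^2T/\lambda$. The anchor $w_n$ that it uses in round $n$ satisfies*
$$\mathbb E\sum_{n=1}^T\big(x_n^\top(w_n-\theta^*)\big)^2\le C\big(\lambda\|\theta^*\|^2+d\log T\big).$$

The proof is in Appendix C.

**Corollary 5.** *For $\|\theta^*\|\le1$, expected bandit regret $O(\sqrt{KdT}\log T)$ is attainable with $O(d\log T)$ stored numbers, replay ratio at most one, and expected average time $O(d(K+\log T))$ per round.*

*Proof.* Take $\lambda=Cd\log^2T$. If this exceeds $T$, the regret bound is trivial. Otherwise give SquareCB the clipped predictions of the anchor. By (4) and Theorem 4, the expected regret is at most $2KT/\eta+O(\eta\,d\log^2T)$. Optimise over $\eta$. ∎

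## 5 Conclusions

Replay can replace the covariance matrix in online least squares without any strong convexity in the data, and (2) gives the exchange rate up to logarithms. We have not optimised constants or run experiments.

Three questions remain. First, when the budget falls short of (2) by a factor $\beta$, our bounds leave the regret between about $d\sqrt\beta$ and $d\beta$, in the range where the middle term of Theorem 2 is the smallest. Second, the lower bound does not cover replay that selects samples by content or by address. Third, for adaptively chosen features we prove the upper bound only at the end $S=\tilde O(d)$ of the trade-off.

# Appendix

## A Proof of Theorem 1

Steps 1 and 2 analyse the two uses of SGD. Step 3 analyses one epoch, and Step 4 sums over epochs.

In Steps 1–3 we condition on everything before the ensemble of an epoch is drawn, and write $A=A_n$. Quantities without a time index refer to the epoch's last round $\tau$. Put
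$$A_+=A+H,\qquad \delta_t=(A+H_t)^{-1}g_t,\qquad V=\|\delta\|_A^2+\|\delta-\bar\delta\|_H^2 .$$

### Step 1: The ensemble

**Proposition 1.** *Given the replayed indices, the columns of $Z$ are independent $N(0,\Sigma/k)$ vectors, for an invertible matrix $\Sigma$. Moreover:*

*(i) For each fixed $v$, with probability at least $1-T^{-10}$, we have $\|v\|^2_{\Sigma^{-1}}\le\|v\|_A^2/50$.*

*(ii) $\mathbb E\,ZZ^\top\preceq C_1A^{-1}$, where $C_1=3200$.*

*Proof.* Consider one copy and its average $z=m^{-1}\sum_{j=1}^mv_{j-1}$. We can write $z=M_0v_0+\sum_jM_jb_j$, where the matrices $M_j$ depend only on the indices. Given the indices, $z$ is therefore centred Gaussian with covariance
$$\Sigma_0=\lambda^{-1}M_0M_0^\top+m\sum_jM_j\hat A_jM_j^\top ,$$
and $\Sigma=200\,\Sigma_0$.

(i) With inputs $v_0=v$ and $b_j=\hat A_jv$, every iterate of (1) would equal $v$. Hence $M_0+\sum_jM_j\hat A_j=I$. By Cauchy–Schwarz, for all $u$ and $v$,
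$$(u^\top v)^2\le\|u\|_{\Sigma_0}^2\Big(\lambda\|v\|^2+\frac1m\sum_j\|v\|_{\hat A_j}^2\Big).$$
So $\Sigma_0$ is invertible, and
$$\|v\|^2_{\Sigma_0^{-1}}\le2\lambda\|v\|^2+\sum_j\frac nm(x_{i_j}^\top v)^2 .$$
The last sum has mean at most $\|v\|_A^2$. Its terms are independent and at most $n\|v\|_A^2/(m\lambda)$. By Chernoff's bound it exceeds $2\|v\|_A^2$ with probability at most $e^{-m\lambda/(3n)}\le T^{-10}$. Otherwise $\|v\|^2_{\Sigma_0^{-1}}\le4\|v\|_A^2$.

(ii) Given the indices, every $v_j$ has covariance at most $\gamma mI$. This holds for $j=0$ because $\gamma m\ge1/\lambda$, and it is preserved because
$$\gamma m(I-\gamma\hat A_j)^2+\gamma^2m\hat A_j\preceq\gamma mI .$$
Summing (1) over $j$ gives
$$Az=\frac1m\sum_jb_j-\frac1m\sum_j(\hat A_j-A)v_{j-1}-\frac{v_m-v_0}{\gamma m}.$$
Take the inner product with a fixed $u$. The first term has second moment $\|u\|_A^2$. The second is a martingale sum, with second moment at most
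$$\frac1{m^2}\sum_j\mathbb E\big[n^2(u^\top x_{i_j})^2(x_{i_j}^\top v_{j-1})^2\big]\le\gamma n\|u\|_A^2\le\|u\|_A^2 .$$
The third has second moment at most $4\|u\|^2/(\gamma m)\le4\|u\|_A^2$. Thus $\mathbb E(u^\top Az)^2\le16\|u\|_A^2$, which says that $\mathbb E\Sigma_0\preceq16A^{-1}$. ∎

### Step 2: The anchor

**Proposition 2.** *Condition on the whole epoch. For any $\bar\delta$, the anchor update satisfies*
$$\mathbb E\|\bar v-\delta\|_{A_+}^2\le V/2,\qquad\|\mathbb E\bar v-\delta\|_{A_+}\le T^{-10}\|\delta\|_{A_+}.$$

*Proof.* Here (1) and (3) are used with history length $\tau$, so $\mathbb E\hat A_j=A_+$ and $\mathbb Eb_j=g$. The error $e_j=v_j-\delta$ satisfies
$$e_j=(I-\gamma\hat A_j)e_{j-1}+\gamma\nu_j,\qquad \nu_j=b_j-\hat A_j\delta .$$
The vector $\nu_j$ has mean zero. Up to an additive constant it equals $-\tau x_{i_j}x_{i_j}^\top(\delta-\mathbf 1\{i_j>n\}\bar\delta)$, so $\mathbb E\|\nu_j\|^2\le\tau V$. Since $\hat A_j^2\preceq(\tau+\lambda)\hat A_j$, expanding the square gives
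$$\mathbb E\|e_j\|^2\le\mathbb E\|e_{j-1}\|^2-\gamma\,\mathbb E\|e_{j-1}\|_{A_+}^2+2\gamma^2\tau V .$$
Sum over $j\le2m$ and use convexity:
$$\mathbb E\|\bar v-\delta\|_{A_+}^2\le\frac{\|\delta\|^2}{\gamma m}+4\gamma\tau V\le\frac V4+\frac V4 .$$
Finally, $\mathbb Ee_j=-(I-\gamma A_+)^j\delta$, and $(1-\gamma\lambda)^j\le T^{-10}$ for $j\ge m$. ∎

### Step 3: One epoch

Define
$$L(v)=\sum_{s=n+1}^\tau\big(y_s-x_s^\top(w+v)\big)^2,\qquad J(\alpha)=L(Z\alpha)+\|\alpha\|^2 .$$
Then $\hat\alpha$ minimises $J$, and $\delta$ minimises $L(v)+\|v\|_A^2$.

We first recall the usual bound for online ridge regression (see Zhdanov and Kalnishkan, 2013). Let $\kappa_t=x_t^\top Z(I+Z^\top H_{t-1}Z)^{-1}Z^\top x_t$, and let $\epsilon_t$ be the unclipped prediction error. By Sherman–Morrison, round $t$ raises the minimum of the ridge objective by $\epsilon_t^2/(1+\kappa_t)$ and raises $\tilde D$ by $\log(1+\kappa_t)$. The clipped loss is at most $\min\{\epsilon_t^2,4\}$. Therefore
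$$\sum_{t=n+1}^\tau(\hat y_t-y_t)^2\le J(\hat\alpha)+\omega,\qquad \omega:=4\sum_{t=n+1}^\tau\frac{\kappa_t}{1+\kappa_t}\le4\min\{\tilde D_\tau,\ c_0k+1\}. \tag{5}$$

We also need two Gaussian facts. Let $\tilde P$ be the sample covariance of $k$ independent $N(0,P)$ vectors.

- By Koltchinskii and Lounici (2017, Corollary 2), there is an absolute $c_1\in(0,1/16]$ with this property. If $\|P\|\le1$, $\operatorname{tr}P\le c_1k$ and $c_1k\ge1$, then $\|\tilde P-P\|\le1/2$ with probability at least $1-e^{-c_1k}$.
- By Laurent and Massart (2000, Lemma 1), $\operatorname{tr}\tilde P\ge\frac12\operatorname{tr}P$ with probability at least $1-e^{-k/16}$.

We fix $c_0=c_1/8$ and $C_0=10/c_1$. Both failure probabilities are then at most $T^{-10}$, and $c_0k\ge1$.

**Proposition 3 (surplus).** *With probability at least $1-T^{-8}$,*
$$J(\hat\alpha)+V/2\le L(\delta)+\|\delta\|_A^2. \tag{6}$$
*The inequality always holds if $2\|\delta\|^2_{A_+}$ is added on the right.*

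*Proof.* Condition on $\Sigma$. For a positive semidefinite matrix $M$, put
$$Q=M^{1/2}\Sigma M^{1/2},\qquad\tilde Q=M^{1/2}ZZ^\top M^{1/2},\qquad d_\Sigma(M)=\operatorname{tr}\big(Q(I+Q)^{-1}\big).$$
Since $d_\Sigma(M)=d-\operatorname{tr}(I+\Sigma^{1/2}M\Sigma^{1/2})^{-1}$, a positive rank-one addition to $M$ raises $d_\Sigma(M)$ by an amount in $[0,1]$.

Suppose $d_\Sigma(M)\le c_1k$. Apply the Gaussian facts to $P=Q(I+Q)^{-1}$ and $\tilde P=(I+Q)^{-1/2}\tilde Q(I+Q)^{-1/2}$. With probability at least $1-2T^{-10}$,
$$\tfrac12(I+Q)\preceq I+\tilde Q\preceq\tfrac32(I+Q), \tag{7}$$
$$\log\det(I+\tilde Q)\ge\operatorname{tr}\big((I+\tilde Q)^{-1}\tilde Q\big)\ge\tfrac23\operatorname{tr}\tilde P\ge\tfrac13d_\Sigma(M). \tag{8}$$

Let $t_1$ be the first $t$ with $d_\Sigma(H_t)\ge c_1k/2$, or $T$ if there is none. For $n<t\le t_1$, put
$$M_t=H_t+A\delta_t\delta_t^\top A/\|\delta_t\|_A^2,$$
omitting the second term if $\delta_t=0$. By (A2), the vectors $\delta_t$ and the matrices $H_t$ and $M_t$ do not depend on the ensemble. Also, $d_\Sigma(M_t)\le c_1k/2+2\le c_1k$.

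By a union bound, with probability at least $1-T^{-8}$ we have (8) for $H_{t_1}$, (7) for every $M_t$, and Proposition 1(i) for every $\delta_t$. Work on this event. Since $c_1/6>c_0$, inequality (8) gives $\tau\le t_1$, so (7) applies to $M=M_\tau$.

Now use the identity $\min_\alpha\{\|F\alpha-b\|^2+\|\alpha\|^2\}=b^\top(I+FF^\top)^{-1}b$ with $b=M^{1/2}\delta$. Apply it once with $F=M^{1/2}Z$ and once with $F=M^{1/2}\Sigma^{1/2}$. By (7),
$$\min_\alpha\big\{\|Z\alpha-\delta\|_M^2+\|\alpha\|^2\big\}\le2\min_\beta\big\{\|\Sigma^{1/2}\beta-\delta\|_M^2+\|\beta\|^2\big\}\le2\|\delta\|_{\Sigma^{-1}}^2\le\frac{\|\delta\|_A^2}{25}. \tag{9}$$

Since $g=A\delta+H\delta$, we have $L(v)=L(\delta)+\|v-\delta\|_H^2-2\delta^\top A(v-\delta)$. Since $J$ is quadratic, $J(\alpha)-J(\hat\alpha)\ge\|Z\alpha-\bar\delta\|_H^2$. Hence, for every $\alpha$ and on every outcome,
$$\begin{aligned}J(\hat\alpha)+\tfrac12\|\bar\delta-\delta\|_H^2&\le J(\alpha)+\|Z\alpha-\delta\|_H^2\\&=L(\delta)+2\|Z\alpha-\delta\|_H^2+\|\alpha\|^2-2\delta^\top A(Z\alpha-\delta).\end{aligned}$$
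For the minimiser in (9), the right side is at most
$$L(\delta)+\big(\tfrac2{25}+\tfrac25\big)\|\delta\|_A^2=L(\delta)+0.48\,\|\delta\|_A^2 .$$
Adding $\frac12\|\delta\|_A^2$ proves (6). Taking $\alpha=0$ instead proves the second claim. ∎

**Proposition 4 (progress).** *Let $D_t=\log\det(A+H_t)-\log\det A$ and $b=c_0k/(4C_1)$. With probability at least $1/2$, either $\tau=T$ or $D_\tau>b$. Moreover, $\mathbb E\omega\le64C_1\mathbb ED_\tau$.*

*Proof.* Concavity of $\log\det$ and Proposition 1(ii) give, for each fixed $t$,
$$\mathbb E\tilde D_t\le\log\det\big(I+C_1H_t^{1/2}A^{-1}H_t^{1/2}\big)\le C_1D_t .$$
Let $t_2$ be the last $t\in[n,T]$ with $D_t\le b$. By Markov's inequality, $\tilde D_{t_2}<c_0k/2$ with probability at least $1/2$. In that case $\tau=T$ or $\tau>t_2$, which proves the first claim. It follows that $\mathbb ED_\tau\ge\frac12\min\{D_T,b\}$. On the other hand, (5) gives
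$$\mathbb E\omega\le4\min\{C_1D_T,\,2c_0k\}\le32C_1\min\{D_T,b\}. \qquad∎$$

### Step 4: Summing over epochs

The values $D_\tau$ of all epochs add up to $\Gamma_T$. By Proposition 4, the expected number of epochs is at most $2(1+\Gamma_T/b)$. Each epoch uses $O(T\log T/\lambda)$ replays. This proves the replay bound.

For the regret bound, fix $\theta$. In a given epoch put
$$u=\theta-w,\qquad\Phi=\|u\|_A^2,\qquad\Phi'=\|u-\bar v\|^2_{A_+},\qquad a=1+\lambda\|\theta\|^2,\qquad\Psi=a+\Phi .$$
Note that $\Phi'$ is the next epoch's $\Phi$. Since $\delta$ minimises the quadratic $L(v)+\|v\|_A^2$,
$$L(u)+\Phi=L(\delta)+\|\delta\|_A^2+\|u-\delta\|_{A_+}^2. \tag{10}$$
The same identity with $0$ in place of $u$ gives $\|\delta\|^2_{A_+}\le L(0)\le2T(1+\|w\|^2)\le4T\Psi$. Also, $\|u\|^2_{A_+}\le(1+T)\Phi\le4T\Psi$. So Proposition 2 gives, conditionally on the epoch,
$$\mathbb E\Phi'\le\|u-\delta\|_{A_+}^2+V/2+16T^{-9}\Psi. \tag{11}$$
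Combine (5), Proposition 3, (10) and (11), and use $8T^{-7}+16T^{-9}\le T^{-5}$. Conditionally on the start of the epoch,
$$\mathbb E\Big[\sum_{t=n+1}^\tau(\hat y_t-y_t)^2-L(u)+\Phi'\Big]\le\Phi+\mathbb E\omega+T^{-5}\Psi. \tag{12}$$

There are at most $T$ epochs. Keep $\Phi$ constant after the last one, and let $\Psi^*$ be the largest value of $\mathbb E\Psi$ over epoch indices. It is finite by induction from (12). Now sum (12) over any initial run of epochs and drop the learner's loss. The first $\Phi$ is at most $a$, the terms $L(u)$ total at most $2Ta$, and the terms $\omega$ total at most $4T$. Thus
$$\Psi^*\le2a+2Ta+4T+T^{-4}\Psi^*,$$
so $\Psi^*\le7Ta$. Summing (12) over all epochs and using Proposition 4 gives
$$\mathbb E\mathcal R_T(\theta)\le\lambda\|\theta\|^2+64C_1\Gamma_T+7T^{-3}a\le2\lambda\|\theta\|^2+64C_1\Gamma_T+1. \qquad∎$$

### Finite precision

Let $\varepsilon=(dT)^{-C}$ for a large integer $C$. Round every input coordinate towards zero to a multiple of $\varepsilon$. Do the same to $w$ and $Z$ whenever they are renewed. If $\|w\|$ or $\|Z\|_F$ ever exceeds $1/\varepsilon$, predict $0$ from then on. The state $(n,w,Z,g_t,H_tZ)$ is now represented exactly by $O(kd\log(dT))$ bits, and all other quantities can be recomputed from it within a round.

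Write $\varepsilon'$ for any quantity bounded by $\varepsilon$ times a fixed polynomial in $d$ and $T$. The changes have the following effects.

- Rounding the inputs changes the regret by $\varepsilon'(1+\|\theta\|^2)$.
- Rounding $w$ changes $\Phi'$ by $\varepsilon'(1+\Phi')$. This sums like the last term of (12).
- Rounding $Z$ changes $\|Z\alpha-\delta\|_M$ in (9) by $\varepsilon'\|\delta\|_A$. The slack in $0.48<1/2$ absorbs this.
- Rounding $Z$ changes $\tilde D_t$ by $\varepsilon'$, because its gradient in $Z$ has operator norm at most $\sqrt T$. The slack in $c_0/2<c_0<c_1/6$ absorbs this in the stopping rule, and the bound on $\mathbb E\omega$ grows by $\varepsilon'$.
- Overflow has probability $\varepsilon'$ by Markov's inequality, since $\mathbb E\|Z\|_F^2\le C_1d$ and $\mathbb E\|w\|^2=O(T)$ (take $\theta=0$ in Step 4).

Hence Theorem 1 still holds, with $\Gamma_T$ replaced by $d\log(1+T)$ and with $1+\|\theta\|^2$ added to the regret.

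## B Proof of Theorem 2

The notation of this appendix is independent of Appendix A. Information is measured in nats.

### Step 1: A random instance

Put
$$q=\Big\lceil\frac{1600S}d\Big\rceil,\quad r=\Big\lfloor\frac Rd\Big\rfloor,\quad p=qr,\quad G=4\Big\lfloor\frac d{8p}\Big\rfloor,\quad N=Gp,$$
$$m=\Big\lceil\frac{Nr}{B^2}\Big\rceil,\qquad\Delta^2=\frac1{100m},\qquad n_0=Nrm .$$
For small $c$, the bound $R\le cd^3/S$ gives $p\le d/8$. Using also $B^2\le d\le R\le cB\sqrt T$, we obtain
$$\frac d4\le N\le\frac d2,\qquad\frac R8\le Nr\le\frac R2,\qquad n_0\le\frac{2R^2}{B^2}\le\frac T8. \tag{13}$$

There are $N$ items, split into $G$ groups of size $p$. Let $g(\ell)$ be the group of item $\ell$. We use $2N\le d$ coordinate vectors: $e_\ell$ for each item, and $e_{g,j,i}$ for each group $g$, block $j\le r$ and position $i\le q$. Draw independent uniform signs $s_{\ell,j,i}\in\{\pm1\}$ and independent uniform *secrets* $a_{g,j}\in\{1,\dots,q\}$. Put $\sigma_{\ell,j}=s_{\ell,j,a_{g(\ell),j}}$ and
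$$x_{\ell,j}=\frac1{\sqrt2}\Big(e_\ell+\frac1{\sqrt p}\sum_{j'\ne j}\sum_is_{\ell,j',i}\,e_{g(\ell),j',i}\Big),$$
$$\theta^*=\sqrt2\,\Delta\Big(\sum_{\ell,j}\sigma_{\ell,j}\,e_\ell-\sqrt p\sum_{g,j}e_{g,j,a_{g,j}}\Big).$$
Then $\|x_{\ell,j}\|\le1$ and $x_{\ell,j}^\top\theta^*=\Delta\sigma_{\ell,j}$. Also $\mathbb E\|\theta^*\|^2=4\Delta^2Nr\le B^2/25$, so
$$\mathbb P(\|\theta^*\|>B)\le0.04. \tag{14}$$

The stream consists of $r$ *sweeps*. Sweep $j$ visits the groups in a fresh uniformly random order, and each visit is a *phase*. In a phase, each item $\ell$ of the group is shown in turn, as $x_{\ell,j}$, in $m$ successive *active* rounds. The labels are independent, take values $\pm1$, and have mean $\Delta\sigma_{\ell,j}$.

The $n_0$ active rounds occur at times $\nu,2\nu,\dots,n_0\nu$, where $\nu=\lfloor T/n_0\rfloor$. All other rounds are *idle*, with $x=0$ and $y=0$. An idle round belongs to the phase of the next active round, if there is one.

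In an active round, the learner *errs* if the sign of its prediction differs from $\sigma_{\ell,j}$, where the sign of $0$ is $+1$. Call a phase *central* if the number of groups already visited in its sweep lies in $[G/4,3G/4)$. Half of the phases are central.

### Step 2: What replay reveals

Consider a request with window $W$ during a central phase. Let $\pi(\ell)$ be the probability that it returns an active round of an earlier sweep showing item $\ell$. A sweep lasts $\Lambda=Nm\nu$ rounds. If $W<\Lambda/4$, then $\pi(\ell)=0$. Otherwise the window meets at most $\lceil W/\Lambda\rceil\le4W/\Lambda$ earlier sweeps. In both cases,
$$\pi(\ell)\le\frac{4m}\Lambda\le\frac\mu N,\qquad\text{where }\mu:=\frac{8n_0}T\le1. \tag{15}$$

We may therefore generate these replays as follows. Give each central phase its own list of independent uniform items, and *mark* each request independently with probability $\mu$. A marked request consumes the next item $\ell$ of the list. With probability $\pi(\ell)N/\mu$, it returns a uniform round among those in the window that show $\ell$ in an earlier sweep. In all other cases the request returns a uniform round among those in the window that are idle or belong to the current sweep. This gives the correct distribution.

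Let $h=\lfloor N/100\rfloor$, and call a phase *expensive* if it has more than $h$ marks. The expected total number of marks is at most $\mu\rho T=8\rho n_0$, and there are $Gr=N/q$ phases. By (13), the expected fraction of expensive phases is at most
$$\frac{800\rho n_0q}{N^2}\le\frac{C\rho SR^2}{B^2d^3}\le Cc^2\le0.05 \tag{16}$$
for small $c$.

### Step 3: What memory reveals

Fix a central phase by its position in sweep $j$. Let $M$ be the learner's memory at the start of the phase. The *truncated* learner starts from $M$, follows the real learner until the $(h+1)$-th mark of the phase, and predicts $0$ afterwards.

Let $\mathcal U$ be the set of the first $h$ items on the phase's list. Call a sign $s_{\ell,j,i}$ *hidden* if $\ell\notin\mathcal U$ and the group of $\ell$ was not visited earlier in sweep $j$. Condition on the following information $\mathcal C$:

- the learner's random string and all randomness used to generate replays;
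- the groups and labels of all earlier phases;
- all signs that are not hidden.

Given $\mathcal C$, the hidden signs are independent and uniform, since no earlier label depends on them. The group and secret $(g,a)$ of the present phase are uniform over at least $Gq/4$ possibilities. They are independent of $M$ and the hidden signs jointly, since no earlier data depend on them.

For distinct pairs $(g,a)$, the vectors $(s_{\ell,j,a})_{\ell\in g}$ are conditionally independent. Their mutual informations with $M$ therefore sum to at most $S$. Write $\sigma_\ell=s_{\ell,j,a}$ and
$$\iota_\ell=\mathrm I(\sigma_\ell\,;\,M,\sigma_{<\ell}),$$
computed given the values of $\mathcal C$, $g$ and $a$. Here $\sigma_{<\ell}$ refers to the earlier items of the phase. By the chain rule, for a uniformly chosen item $\ell$ of the phase,
$$\mathbb E\,\iota_\ell\le\frac{4S}{Gqp}=\frac{4S}{Nq}\le0.01 .$$

The features of the phase are determined by $\mathcal C$ and $g$. Every sample from an earlier phase that the truncated learner can receive is determined by $\mathcal C$. So its prediction in a round of item $\ell$ depends only on $\mathcal C$, $g$, $M$, $\sigma_{<\ell}$, independent noise, and at most $m$ labels of item $\ell$. Each of these labels has divergence at most $\Delta^2$ from a fair coin. Together they add at most $m\Delta^2=0.01$ to the information about $\sigma_\ell$.

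If $\ell\notin\mathcal U$, then $\sigma_\ell$ is uniform, and Pinsker's inequality bounds the error probability below by $\frac12-\sqrt{(\iota_\ell+0.01)/2}$. Also, $\mathbb P(\ell\in\mathcal U)\le h/N\le0.01$. By Jensen's inequality, the expected fraction of the phase's active rounds on which the truncated learner errs is at least
$$0.495-\sqrt{0.01}=0.395 .$$

### Step 4: Conclusion

The real and truncated learners agree on phases that are not expensive. By Step 3, (14) and (16),
$$\mathbb E\big[\#\text{errors}\cdot\mathbf 1\{\|\theta^*\|\le B\}\big]\ge(0.1975-0.05-0.04)\,n_0\ge n_0/10 .$$
So some choice of signs, secrets and orders has $\|\theta^*\|\le B$ and at least $n_0/10$ expected errors. For that choice,
$$\mathbb E\mathcal R_T(\theta^*)=\sum_n\mathbb E(\hat y_n-x_n^\top\theta^*)^2\ge\frac{n_0\Delta^2}{10}=\frac{Nr}{1000}\ge\frac R{8000}.$$

For the last claim of the theorem, let the phases fill the last $n_0$ rounds, with all idle rounds placed before them. Under uniform replay, $\pi(\ell)\le rm/(T-n_0)\le\mu/N$, so the bound in (15) still holds. The learner makes at most $\rho n_0$ requests in expectation during the phases. The fraction in (16) becomes
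$$\frac{800\rho n_0^2q}{TN^2}\le\frac{C\rho SR^4}{B^4d^3T}\le Cc^4\le0.05 .$$
The rest of the proof is unchanged. ∎

## C Proof of Theorem 4

We use the notation of Appendix A with $\theta=\theta^*$, and condition on the start of an epoch. Consider the data that would be generated up to round $T$ if the anchor never changed. By (A2′), this continuation is independent of $Z$. It agrees with the real data up to round $\tau$. Along it, put $h_t=\operatorname{tr}(A^{-1}H_t)$.

**Number of epochs.** Given the continuation, Proposition 1(ii) gives $\mathbb E\operatorname{tr}(Z^\top H_tZ)\le C_1h_t$. As in Proposition 4, with probability at least $1/2$ either $\tau=T$ or $h_\tau>1/(2C_1)$. Since $D_\tau\ge\log(1+h_\tau)$, the expected number of epochs is $O(d\log T)$. This proves the replay bound.

**Epochs do not overrun.** Fix $x$ and apply Proposition 1(i) to $v=A^{-1}x$. Since $x^\top v\le\|x\|_\Sigma\|v\|_{\Sigma^{-1}}$, we get $\|x\|_\Sigma^2\ge50\|x\|^2_{A^{-1}}$. The second Gaussian fact in Appendix A then gives $\|Z^\top x\|^2\ge25\|x\|^2_{A^{-1}}$, with overall probability at least $1-2T^{-10}$. Take a union bound along the continuation, and note that the last round adds at most $1/\lambda$ to $h_\tau$. With probability at least $1-T^{-8}$,
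$$h_\tau\le\tfrac1{25}+\tfrac1\lambda\le\tfrac16. \tag{17}$$

**Prediction error.** Write $g=Hu+\xi$, where $\xi=\sum_{s=n+1}^\tau(y_s-x_s^\top\theta^*)x_s$. Given $Z$, the time $\tau$ is a bounded stopping time. Hence $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2_{A^{-1}}\le\mathbb Eh_\tau$.

Since $\bar\delta=0$, we have $V=\|\delta\|^2_{A_+}$, and
$$\|u-\delta\|_{A_+}^2+V/2=\Phi-\|u\|_H^2-2u^\top\xi+\tfrac32\|\delta\|^2_{A_+}.$$
On the event (17), we have $h_\tau\le2D_\tau$ and
$$\|\delta\|^2_{A_+}\le\|g\|^2_{A^{-1}}\le\tfrac13\|u\|_H^2+2\|\xi\|^2_{A^{-1}}.$$
Outside it, $h_\tau\le T$ and $\|\delta\|^2_{A_+}\le4T\Psi$. Inequality (11) does not use (A2), so it yields
$$\tfrac12\mathbb E\|u\|_H^2+\mathbb E\Phi'\le\Phi+6\,\mathbb ED_\tau+T^{-5}\Psi .$$
Summing over epochs as in Step 4 of Appendix A gives
$$\mathbb E\sum_{\text{epochs}}\|u\|_H^2\le C\big(\lambda\|\theta^*\|^2+d\log T\big).$$
The left side is the prediction error in the theorem. ∎

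## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017.
- K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.
- G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916, 2020.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.
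- Q. Ding, C.-J. Hsieh, J. Sharpnack. An efficient algorithm for generalized linear bandit: online stochastic gradient descent and Thompson sampling. AISTATS, 2021.
- G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. J. Geophys. Res., 1994.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926, 2020.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
- S. Jiang, B. Peng, O. Weinstein. The complexity of dynamic least-squares regression. FOCS, 2023.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
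- V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017. Numbering as in arXiv:1405.2468.
- N. Korda, Prashanth L. A., R. Munos. Fast gradient descent for drifting least squares regression, with application to bandits. arXiv:1307.3176, 2013.
- I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.
- I. Kuzborskij, L. Cella, N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. AISTATS, 2019.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
- X. Lu, B. Van Roy. Ensemble sampling. NeurIPS, 2017.
- H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.
- S. Mandt, M. Hoffman, D. Blei. Stochastic gradient descent as approximate Bayesian inference. JMLR, 2017.
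- I. Mavrothalassitis, S. Skoulakis, L. Dadi, V. Cevher. Efficient continual finite-sum minimization. arXiv:2406.04731, 2024.
- G. Papandreou, A. Yuille. Gaussian sampling by local perturbations. NeurIPS, 2010.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
- O. Shamir. The sample complexity of learning linear predictors with the squared loss. JMLR, 2015.
- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.
- F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. Theoretical Computer Science, 2013.
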